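\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,fullpage,natbib}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\Sp}{\mathbb S}
\newcommand{\K}{\mathcal K}
\newcommand{\F}{\mathcal F}
\allowdisplaybreaks

\begin{document}

\title{How many donors does a set-valued synthetic control need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\cite{KOO} identify Minkowski averages of convex sets with Fr\'echet means and use them to build synthetic controls. We determine how closely averages of $N$ donors can fit every compact convex subset of the unit ball of $\R^d$, when the donors are chosen as favorably as possible. In the $L^2$ metric on support functions, the worst-case error has order $N^{-1/2}$ for $d=2$ and order $(\log N)^{-2/(d-1)}$ for each fixed $d\ge3$. The latter is also the rate of matching to a single donor. It persists for signed Fr\'echet means if the donors and the $\ell_1$ norm of the weights are bounded. The main step is a bound on the $n$th entropy number of the set of Minkowski averages of $N$ convex subsets of the unit ball, $d\ge3$, which is sharp up to constants for all $n\le\sqrt N$.
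\end{abstract}

\maketitle

\section{Introduction}

Econometric analysis of set-valued data rests on Aumann expectations and Minkowski averages \citep{BM}. \cite{KOO} show that these are Fr\'echet means for the $L^2$ distance $d_{kc}$ between support functions. Their regression, missing data and synthetic control estimators are all weighted Fr\'echet means of observed sets. In particular their synthetic control, which specializes that of \cite{KZOM}, projects the treated set onto the convex hull of the donors. As for scalar outcomes \citep{ADH}, the method is credible only if this projection is close. How close it can be is not studied there.

Convex geometry suggests that the answer depends on the dimension. Every polygon is a Minkowski sum of triangles and segments, whereas indecomposable polytopes are dense when $d\ge3$ \citep[Chapter 3]{Sc}. \cite{Sh} showed that an indecomposable polytope can be approximated arbitrarily well by sums from a closed, homothety invariant class only if it belongs to the class, and \cite{BBY} proved a stable version for simplices. These results do not give the number of donors needed for a given accuracy. On the quantitative side, \cite{Du} and \cite{Br} found the metric entropy of the class of all bounded convex sets. General entropy bounds for convex hulls are due to \cite{BP} and \cite{CKP}, and \cite{SX} obtained the sharp order for the hull of ReLU ridge functions, which are restrictions of support functions of segments. We know of no earlier sharp bound for the hull of arbitrary convex sets.

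We contribute a geometric result and its statistical consequences. The geometric result gives, for $d\ge3$ and $n\le\sqrt N$, the largest possible order of the $n$th entropy number of the Minkowski hull of $N$ convex subsets of the unit ball. It has three regimes.

As a consequence, fitting every convex subset of the unit ball to accuracy $\epsilon$ takes $\exp(\Theta(\epsilon^{-(d-1)/2}))$ donors when $d\ge3$, just as matching does. In the plane, by contrast, we show that $\Theta(\epsilon^{-2})$ donors are necessary and sufficient under $d_{kc}$. For $d\ge3$ and donors in the unit ball, we also bound the gain from signed weights of $\ell_1$ norm $\Lambda$ followed by a nonexpansive map, such as the projection used in Fr\'echet regression. That bound is optimal over all nonexpansive maps when $\Lambda\le N^{1/20}$.

Section \ref{sec:main} states the entropy result, and Section \ref{sec:sc} turns to synthetic controls. Appendix \ref{app:A} contains the proofs, and Appendix \ref{app:B} the auxiliary results on which they rest.

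\section{Main result}\label{sec:main}

\subsection{Setup and Minkowski hull}

Let $\K$ be the class of nonempty compact convex subsets of $\R^d$. Let $\K^R$ consist of those contained in $R\B$, where $\B$ always denotes the Euclidean unit ball of the ambient space. Write $s(p,A)=\max_{a\in A}\langle p,a\rangle$ for $p\in\R^d$, and let $\Psi(A)$ be the restriction of $s(\cdot,A)$ to $\Sp^{d-1}$. We use the metrics
\[
d_{kc}(A,B)=\|\Psi(A)-\Psi(B)\|_2,\qquad d_H(A,B)=\|\Psi(A)-\Psi(B)\|_\infty .
\]
The second is the Hausdorff metric. Positive constants $c,C,C_0,\dots$, and those implicit in $\asymp$, depend only on $d$. Thus $d_{kc}\le Cd_H$.

For $w$ in the unit simplex $\Delta^{N-1}$, the weighted Fr\'echet mean of $A_1,\dots,A_N$ under $d_{kc}$ is the Minkowski average $\bigoplus_iw_iA_i$ \citep[Section 3.5]{KOO}. Its support function is $\sum_iw_i\Psi(A_i)$. The possible synthetic controls therefore form the \emph{Minkowski hull}
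\[
\mathcal C(A_1,\dots,A_N)=\operatorname{conv}\{\Psi(A_1),\dots,\Psi(A_N)\}\subset L^2(\Sp^{d-1}).
\]
For a subset $T$ of a Hilbert space, let $H(T,\tau)$ be the logarithm of the least number of balls of radius $\tau$ that cover $T$. The entropy number $e_n(T)$ is the infimum of the radii for which $2^n$ balls suffice. For $d\ge2$, \cite{Du} and \cite{Br} give $e_n(\Psi(\K^1))\asymp n^{-2/(d-1)}$.

\subsection{Entropy of Minkowski hulls}

Define
\begin{equation}\label{eq:eps}
\varepsilon(n,L)=n^{-\frac2{d-1}}\min\Big\{1,\ \Big(\frac Ln\Big)^{\frac{d-2}{2d}},\ L^{\frac12}\,n^{-\frac{d-2}{2(d-1)}}\Big\}.
\end{equation}

\begin{proposition}\label{prp:ent}
Let $d\ge3$, $N\ge2$ and $n\ge1$.
\begin{itemize}
\item[(i)] For all $A_1,\dots,A_N\in\K^1$, we have $e_n(\mathcal C(A_1,\dots,A_N))\le C\,\varepsilon(n,\log N)$.
\item[(ii)] If $n\le\sqrt N$, there are $A_1,\dots,A_N\in\K^1$ with $e_n(\mathcal C(A_1,\dots,A_N))\ge c\,\varepsilon(n,\log N)$.
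\end{itemize}
\end{proposition}

The minimum in \eqref{eq:eps} measures how much smaller the hull is than the class of all convex sets. With $L=\log N$, its three terms are active for $n\le L$, for $L\le n\le L^{2(d-1)/(d-2)}$, and for larger $n$, respectively. The middle term matters most here. It shows that the hull starts to fall behind as soon as $n$ exceeds $\log N$, which is when the donors themselves cease to form a net. The last term is the ReLU rate of \cite{SX} in $d-1$ variables, multiplied by $\sqrt{\log N}$.

\begin{remark}
The proof of (i) passes from a finite set to its hull by the Dudley and Sudakov inequalities, as in \cite{LL}. With Bronshtein's bound as the only input, this gives no gain for $d\le5$. For $d\ge6$ it gives the exponent $\frac12-\frac2{d-1}$ in place of $\frac12-\frac1d$, which is not sharp but would suffice for Proposition \ref{prp:sc} (iii) in those dimensions. The new ingredient is Lemma \ref{lem:code}: a convex function of at least two variables can be described with few bits on the set where it bends sharply.
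\end{remark}

\begin{remark}
Several devices are borrowed. Lemma \ref{lem:mac} counts a functional version of Macbeath regions through polar volumes, an idea from polytope approximation \citep{AAFM}, and uses the logarithmic Laplace transform as in \cite{Kl}. Counting codes by trees follows \cite{CDDD}. Part (ii) localizes the nearly orthogonal ridge functions of \cite{Ma} and \cite{SX}.
\end{remark}

\section{Synthetic controls for random sets}\label{sec:sc}

\subsection{Nonnegative weights}

For $\rho\in\{d_{kc},d_H\}$, the best fit that $N$ donors can guarantee is
\[
E_\rho(N)=\inf_{A_1,\dots,A_N\in\K}\ \sup_{F\in\K^1}\ \inf_{w\in\Delta^{N-1}}\rho\Big(F,\bigoplus_{i=1}^Nw_iA_i\Big).
\]
The donors may have any shape, size and location.

\begin{proposition}\label{prp:sc}
Let $N\ge3$.
\begin{itemize}
\item[(i)] If $d=1$, then $E_{d_{kc}}(N)=E_{d_H}(N)=0$.
\item[(ii)] If $d=2$, then $E_{d_{kc}}(N)\asymp N^{-1/2}$ and $E_{d_H}(N)\asymp N^{-1/3}$. Donors in $\K^{11}$ attain these rates.
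\item[(iii)] If $d\ge3$, then $E_{d_{kc}}(N)\asymp E_{d_H}(N)\asymp(\log N)^{-2/(d-1)}$. This rate is attained by putting all the weight on the nearest member of a suitable pool in $\K^1$.
\end{itemize}
The lower bounds remain valid if $\Delta^{N-1}$ is replaced by $[0,\infty)^N$.
\end{proposition}

These bounds concern approximation, so they do not depend on how the weights are estimated. For instance, suppose that untreated outcomes are noiseless and constant over time. Then the error in the counterfactual equals the pre-treatment misfit, however many periods are observed.

\subsection{Negative weights}

A standard response to poor fit is to allow negative weights \citep{BFR}, and Fr\'echet regression produces them automatically \citep{PM}. If $\sum_iw_i=1$, the minimizer of $\sum_iw_id_{kc}^2(\cdot,A_i)$ over $\K^R$ has support function $\Pi(\sum_iw_i\Psi(A_i))$, where $\Pi$ is the metric projection onto $\Psi(\K^R)$ \citep[Proposition 3.1]{KOO}. This set need not lie in the linear span of the donors. We therefore allow any \emph{nonexpansive}, that is $1$-Lipschitz, map $\Pi$ of $L^2(\Sp^{d-1})$ into itself. Put
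\[
\mathrm{err}(F)=\inf_{\|w\|_1\le\Lambda}\Big\|\Psi(F)-\Pi\Big(\sum_{i=1}^Nw_i\Psi(A_i)\Big)\Big\|_2
\]
and
\[
\eta(N,\Lambda)=\max\Big\{\big(\Lambda^{\frac{2d}{d-2}}\log N\big)^{-\frac2{d-1}},\ \big(\Lambda^2\log N\big)^{-\frac2{d-2}}\Big\}.
\]
The first term dominates when $\Lambda^2\le\log N$, and the second otherwise.

\begin{proposition}\label{prp:neg}
Let $d\ge3$, $N\ge2$ and $\Lambda\ge1$.
\begin{itemize}
\item[(i)] There is a finite family $\mathcal G\subset\K^1$, depending only on $(d,N,\Lambda)$, of smooth bodies with all radii of curvature in $[1/4,3/4]$, with the following property. For all $A_1,\dots,A_N\in\K^1$ and every nonexpansive $\Pi$, we have $\mathrm{err}(F)\ge c\,\eta(N,\Lambda)$ for all but at most a fraction $1/N$ of the sets $F\in\mathcal G$.
\item[(ii)] If $\Lambda\le N^{1/20}$, there are $A_1,\dots,A_N\in\K^1$ and a nonexpansive $\Pi$ such that $\mathrm{err}(F)\le C\,\eta(N,\Lambda)$ for all $F\in\K^1$.
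\end{itemize}
\end{proposition}

For bounded $\Lambda$, signed Fr\'echet means thus cannot improve on the rate of matching. With a pool of size polynomial in $1/\epsilon$, accuracy $\epsilon$ requires $\Lambda$ to be of order at least $\epsilon^{-(d-2)/4}/\sqrt{\log(1/\epsilon)}$. Part (i) also covers random donors in $\K^1$. If the treated set is uniform on $\mathcal G$ and independent of them, the lower bound holds with probability at least $1-1/N$.

\begin{remark}
The map in (ii) comes from Kirszbraun's theorem, in the spirit of \cite{CDPW}. It shows that (i) cannot be improved in its stated generality. We do not claim that the metric projection attains $\eta(N,\Lambda)$ when $\Lambda\to\infty$.
\end{remark}

\appendix

\section{Proofs}\label{app:A}

Throughout, $m=d-1$, $L=\log N$ and $I=[-1,1]^m$, and $|E|$ is the volume of $E\subset\R^m$. Let $\F$ be the class of convex $1$-Lipschitz functions $f$ on $\R^m$ with $|f(0)|\le1$. For $f\in\F$ and $a,\delta>0$, put
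\begin{gather*}
D_f(x,v)=f(x+v)+f(x-v)-2f(x)+\|v\|^2,\\
\omega_f(x,a)=\max_{\|v\|\le a}D_f(x,v),\qquad U_f(\delta,a)=\{x\in I:\omega_f(x,a)>\delta\}.
\end{gather*}
We often use that $\varepsilon(n,L)$ changes by a bounded factor when $n$ or $L$ does, and that $\varepsilon(1,L)\asymp1$ for $N\ge2$.

\subsection{Proof of Proposition \ref{prp:ent}}

\subsubsection{Proof of (i)}

For positively homogeneous functions, the $L^2$ norm on the sphere is equivalent to the $L^2$ norm on the boundary of $[-1,1]^d$. We may therefore cover on each of the $2d$ facets separately. If $A\in\K^1$, then $x\mapsto s((x,1),A)$ belongs to $\F$, and similarly on the other facets. So let $T=\operatorname{conv}\{f_1,\dots,f_N\}\subset\F$, viewed in $L^2(I)$. With $n_j=2^{jm}$ and $\varepsilon_j=\varepsilon(n_j,L)$, it suffices to prove
\begin{equation}\label{eq:goal}
H(T,2\varepsilon_j)\le Cn_j\qquad\text{for all }j\ge0 .
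\end{equation}

Let $r=2^{-j}$, and divide $I$ into $n_j$ cubes of side $2r$ and diameter $a=2\sqrt m\,r$. Let $P_j$ be the orthogonal projection onto the functions that are affine on each cube, and let $R_j=\mathrm{id}-P_j$. By scaling, $R_j$ has norm at most $C$ on $L^\infty(Q)$ for each cube $Q$.

\medskip\noindent\textbf{(Step 1)} We show that
\begin{equation}\label{eq:high}
H(R_j\F,\tau)\le Cr^{d+1}\tau^{-d}\qquad\text{for all }\tau>0 .
\end{equation}
Subtracting a supporting affine function of $f$ at $x$ gives
\begin{equation}\label{eq:loc}
\|R_jf\|_{L^\infty(Q)}\le C\omega_f(x,a)\qquad\text{for every }x\in Q .
\end{equation}
Hence $\|R_jf\|_\infty\le Cr$. By Lemma \ref{lem:mac} (ii), also $\|R_jf\|_1\le Cr^2$. In particular $\|R_jf\|_2\le Cr^{3/2}$.

Let $\delta\le1$ be a power of $1/2$, and let $f,g$ lie in one class of Lemma \ref{lem:code}. If $Q\subset U_f(\delta,a)$ or $Q\subset U_g(\delta,a)$, then $|f-g|\le2\delta$ on $Q$. Otherwise \eqref{eq:loc} bounds both $|R_jf|$ and $|R_jg|$ by $C\delta$ on $Q$. Thus $\|R_j(f-g)\|_\infty\le C\delta$, and the $L^1$ bound gives $\|R_j(f-g)\|_2\le C_1r\sqrt\delta$. Therefore
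\[
H(R_j\F,C_1r\sqrt\delta)\le Cr\delta^{-d/2}.
\]
This yields \eqref{eq:high} for $\tau\le C_1r$. For larger $\tau$ one ball suffices, provided $C_1$ is large.

\medskip\noindent\textbf{(Step 2)} The Gaussian width $W$ of $R_jT$ equals that of $\{R_jf_1,\dots,R_jf_N\}$. By Dudley's inequality, \eqref{eq:high} and $d>2$,
\[
W\le C\int_0^{Cr^{3/2}}\min\{L,\ r^{d+1}\tau^{-d}\}^{1/2}\,d\tau\le C\sqrt L\,\min\{r^{1+1/d}L^{-1/d},\ r^{3/2}\}.
\]
Since $n_j=r^{-m}$, this reads
\[
\frac W{\sqrt{n_j}}\le Cr^2\min\Big\{(L/n_j)^{\frac{d-2}{2d}},\ L^{\frac12}n_j^{-\frac{d-2}{2m}}\Big\}.
\]
If the minimum in \eqref{eq:eps} is attained by its second or third term, Sudakov's inequality now gives
\begin{equation}\label{eq:tail}
H(R_jT,\varepsilon_j)\le Cn_j .
\end{equation}
Otherwise $\varepsilon_j=r^2$, and \eqref{eq:tail} follows from \eqref{eq:high}.

\medskip\noindent\textbf{(Step 3)} The range of $P_j$ has dimension $dn_j$, and $\varepsilon_{j-1}\le C\varepsilon_j$. So a ball of radius $2\varepsilon_{j-1}$ in that range is covered by $e^{Cn_j}$ balls of radius $\varepsilon_j$. Together with \eqref{eq:tail}, this gives
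\[
H(T,2\varepsilon_j)\le H(P_jT,\varepsilon_j)+H(R_jT,\varepsilon_j)\le H(T,2\varepsilon_{j-1})+Cn_j .
\]
Also $H(T,2\varepsilon_0)\le C$, because $P_0T$ is a bounded subset of a $d$-dimensional space. Summing the geometric series proves \eqref{eq:goal}. \qed

\subsubsection{Proof of (ii)}

If $N$ is bounded, so is $n$, and any pool containing $\{0\}$ and $\B$ will do. For large $N$ we prove a slightly stronger statement, which is needed later.
\begin{quote}
$(\ast)$ If $N\ge N_0(d)$ and $1\le n\le\sqrt N$, the hull of some $N$ sets in $\K^1$ contains more than $2^n$ points whose mutual distances lie in $[\xi,C_0\xi]$, where $\xi\ge c\,\varepsilon(n,L)$.
\end{quote}
Let $q$ be the least power of two with $q^m\ge16n$. Let $b\in[1,q]$ be a power of two, to be chosen in Step 3, and put $t=\min\{b^2,q\}$.

\medskip\noindent\textbf{(Step 1)} We construct $q^m$ nearly orthogonal functions. Fix $\chi\in C_c^\infty((0,1)^{m-1})$ and $\psi\in C_c^\infty((0,1))$ of unit $L^2$ norm, where $\psi$ is the $d$th derivative of a function in $C_c^\infty((0,1))$. Let $\nu$ be a positive integer. Write $x=(x',x_m)$ and $y_\theta(x)=x_m+\langle\theta,x'\rangle/b$. For $\gamma=(z,\theta,k)$ with
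\[
z\in\{0,\dots,q/b-1\}^{m-1},\qquad\theta\in\nu\{0,\dots,b-1\}^{m-1},\qquad k\in\{0,\dots,q-1\},
\]
define
\[
\phi_\gamma(x)=tq^{-2}\,\chi(qx'/b-z)\,\psi(qy_\theta(x)-k).
\]
These functions are supported in $\Omega=[-m\nu,m\nu]^m$ and have squared $L^2$ norm $\beta^2=t^2b^{m-1}q^{-m-4}$. Functions with different $z$ have disjoint supports, as do distinct functions with the same $\theta$. In the remaining case,
\[
\langle\phi_{z,\theta,k},\phi_{z,\theta',k'}\rangle=\beta^2\int\chi^2(\zeta)\,\Xi\big(\langle\theta'-\theta,z+\zeta\rangle+k-k'\big)\,d\zeta,\qquad\Xi(\tau)=\int\psi(y)\psi(y+\tau)\,dy .
\]
The function $\Xi$ vanishes outside $(-1,1)$, so the integral is nonzero for at most $C\|\theta'-\theta\|$ values of $k'$. Moreover $\Xi$ is the $d$th derivative of a bounded function. Integrating by parts $d$ times in the direction $\theta'-\theta$ bounds the integral by $C\|\theta'-\theta\|^{-d}$. Each absolute off-diagonal row sum of the Gram matrix is therefore at most
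\[
C\beta^2\sum_{\theta\in\nu\mathbb Z^{m-1}\setminus\{0\}}\|\theta\|^{-m}\le C\nu^{-m}\beta^2,
\]
with $C$ independent of $\nu$. Fix $\nu=\nu(d)$ so that this is at most $\beta^2/2$. Then for all real coefficients,
\begin{equation}\label{eq:riesz}
\Big\|\sum_\gamma a_\gamma\phi_\gamma\Big\|_2^2\asymp\beta^2\sum_\gamma a_\gamma^2 .
\end{equation}

\medskip\noindent\textbf{(Step 2)} We construct the donors. Group the indices according to $\theta$ and the residue of $k$ modulo $t$. There are $G=tb^{m-1}$ groups, each with $q^m/G$ members.

Fix a group. Let $E$ be the union of its intervals $[k/q,(k+1)/q]$, which has length $1/t$, and put
\[
f(x)=\sqrt{1+\|x\|^2}+t\int_E(y_\theta(x)-\tau)_+\,d\tau .
\]
Then $f(x)=s((x,1),A)$, where $A\in\K^C$ is the sum of $\B$ and the Minkowski average over $\tau\in E$ of the segments $[0,(\theta/b,1,-\tau)]$. Let $\gamma$ belong to the group. Near the support of $\phi_\gamma$, for every $v\in\R^m$,
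\[
\partial_v^2f\ge c\|v'\|^2+t\,y_\theta(v)^2,\qquad|\partial_v^2\phi_\gamma|\le Ct\big(\|v'\|/b+|y_\theta(v)|\big)^2\le C\big(\|v'\|^2+t\,y_\theta(v)^2\big),
\]
where we used $t\le b^2$. The supports within a group are disjoint. Hence, for a small constant $c_0$, the function $f+c_0\sum_{\gamma\text{ in the group}}\sigma_\gamma\phi_\gamma$ is convex for all $\sigma_\gamma\in\{0,1\}$.

Extend this perturbation homogeneously from the hyperplane $\{(x,1)\}$, and by zero to the closed lower half-space. Adding it to $s(\cdot,A)$ gives a continuous, positively homogeneous function that is locally convex off the origin. It is therefore the support function of a set in $\K^C$. After a common rescaling, all groups and all choices of $\sigma$ give $G2^{q^m/G}$ donors in $\K^1$.

\medskip\noindent\textbf{(Step 3)} A vector $\sigma\in\{0,1\}^{q^m}$ selects one donor from each group. Average these donors with weights $1/G$. The averages for $\sigma$ and $\sigma'$ differ by a constant multiple of the homogeneous extension of $G^{-1}\sum_\gamma(\sigma_\gamma-\sigma'_\gamma)\phi_\gamma$. By \eqref{eq:riesz} and Lemma \ref{lem:std} (iii), at least $2^{2n}$ of the averages have all their mutual distances of order
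\[
\beta q^{m/2}/G=q^{-2}b^{-(m-1)/2}.
\]
Choose the least $b$ for which $G=\min\{b^{m+1},qb^{m-1}\}$ is at least $2q^m/L$. Such a $b$ exists, since $b=q$ qualifies when $L\ge2$. The number of donors is then at most $q^m2^{L/2}\le CN^{0.85}\le N$ for large $N$, and we may repeat donors to obtain exactly $N$. By minimality,
\[
b\le C\max\{1,\ (n/L)^{1/d},\ n^{1/m}L^{-1/(m-1)}\}.
\]
Hence $q^{-2}b^{-(m-1)/2}\ge c\,\varepsilon(n,L)$, which proves $(\ast)$. \qed

\subsection{Proof of Proposition \ref{prp:sc}}

\subsubsection{Proof of (i)}

Every subinterval of $[-1,1]$ is a Minkowski average of $\{-1\}$, $\{1\}$ and $[-1,1]$. \qed

\subsubsection{Proof of (ii)}

Parametrize $\Sp^1$ by angle. The distribution $\mu_A=\Psi(A)''+\Psi(A)$ is a nonnegative measure with barycenter zero, and its mass $\int\Psi(A)$ is the perimeter of $A$. Conversely, each finite nonnegative measure with barycenter zero comes from a set in $\K$, unique up to translation \citep[Section 8.3]{Sc}.

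\medskip\noindent\textbf{(Upper bound)} We may assume $N\ge68$. Let $q\ge4$ be the largest integer with $q^3+4\le N$, and let $p_j$ be the unit vector of angle $2\pi j/q$. Given $F\in\K^1$, interpolate $s(\cdot,F)$ linearly on each cone spanned by $p_j$ and $p_{j+1}$. The interpolant is convex, because $p_{j-1}+p_{j+1}=2\cos(2\pi/q)p_j$ and $s(\cdot,F)$ is sublinear. It is thus the support function of a set $P$ with $F\subset P\subset\sqrt2\B$.

Choose $x_j\in F$ with $\langle x_j,p_j\rangle=s(p_j,F)$. A unit vector $p=\alpha p_j+\alpha'p_{j+1}$ in the $j$th cone has $0\le\alpha'\le1$, so
\[
0\le s(p,P)-s(p,F)\le\alpha'\langle x_{j+1}-x_j,p_{j+1}\rangle\le\langle x_{j+1}-x_j,p_{j+1}-p_j\rangle\le\frac{2\pi}q\|x_{j+1}-x_j\| .
\]
The sum of the lengths $\|x_{j+1}-x_j\|$ is at most the perimeter of $F$, hence at most $2\pi$. It follows that $d_H(F,P)\le C/q$ and $d_{kc}^2(F,P)\le C/q^3$.

The probability measures on $\{p_j\}$ with barycenter zero form a polytope. Each vertex has at most three atoms and is determined by its support, so there are at most $q^3$ vertices. Let $T_i\ni0$ be corresponding triangles or segments of perimeter one. Since $\mu_P$ is supported on $\{p_j\}$, we have $P=\{a\}\oplus\bigoplus_i\lambda_iT_i$, where $\lambda_i\ge0$, $\sum_i\lambda_i\le2\sqrt2\pi<9$ and $a\in P$. In particular $\|a\|_1\le2$. So $P$ is a Minkowski average of the sets $11T_i$ and the four points $(\pm11,0)$, $(0,\pm11)$, any unused weight being split between two opposite points.

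\medskip\noindent\textbf{(Lower bound)} Let $h=N^{-1/3}/300$. Consider the triangles circumscribed about $\frac14\B$ with normal angles
\[
\vartheta_j\in2\pi j/3+\big(2h\mathbb Z\cap[-0.1,0.1]\big),\qquad j=1,2,3 .
\]
They belong to $\K^1$, and there are at least $(20h)^{-3}>10^3N$ of them. For such a triangle $F$, choose a smooth $\varphi:\Sp^1\to[0,1]$ that vanishes at each $\vartheta_j$, equals one outside the arcs $(\vartheta_j-h,\vartheta_j+h)$, and satisfies $|\varphi''|\le Ch^{-2}$. Since $\int\varphi\,d\mu_F=0$, every $S\in\K$ satisfies
\[
\int\varphi\,d\mu_S=\int(\varphi''+\varphi)(\Psi(S)-\Psi(F))\le C\min\{h^{-3/2}d_{kc}(F,S),\ h^{-1}d_H(F,S)\}.
\]

Suppose that $S=\bigoplus_iw_iA_i$ with $w\ge0$, and that $d_{kc}(F,S)\le ch^{3/2}$ or $d_H(F,S)\le ch$. For small $c$, we get $\mu_S(\Sp^1)\ge1$ and $\int\varphi\,d\mu_S<\mu_S(\Sp^1)/10$. By linearity, some donor $A_i$ satisfies the last inequality too. We say that it \emph{serves} $F$.

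Normalize $\mu_{A_i}$ to have mass one. Let $\pi_1,\pi_2,\pi_3$ be the masses of the three arcs, and $\pi_0<1/10$ the remaining mass. The function $\cos(\cdot-2\pi j/3)$ has integral zero and is at most $-1/4$ on the two arcs other than the $j$th. Hence
\[
0\le\pi_j+\pi_0-\tfrac14(1-\pi_j-\pi_0),
\]
which gives $\pi_j\ge1/10$ for $j=1,2,3$. Arcs around different grid points are disjoint, so at most ten of them carry this much mass. Each donor therefore serves at most $10^3$ triangles, and some triangle is not served. For that triangle, every $S$ as above has $d_{kc}(F,S)>ch^{3/2}$ and $d_H(F,S)>ch$. \qed

\subsubsection{Proof of (iii)}

The upper bound is Lemma \ref{lem:std} (i). We derive the lower bound from Proposition \ref{prp:neg} (i), whose proof below does not use the present result.

Write $A_i=\{a_i\}\oplus\lambda_iA_i'$, with $\lambda_i=\operatorname{diam}A_i$ and $A_i'\in\K^1$. As $A_i$ contains a segment of length $\lambda_i$, we have $\int\Psi(A_i)\ge c\lambda_i$. Suppose that $S=\bigoplus_iw_iA_i$, $w\ge0$, is within $d_{kc}$ distance one of $\K^1$. Then $\|\Psi(S)\|_2\le C$, so $\sum_iw_i\lambda_i\le C\int\Psi(S)\le C$, and consequently $\|\sum_iw_ia_i\|\le C$.

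Thus $\Psi(S)$ is a linear combination, with $\ell_1$ norm at most $C$, of the support functions of $N+d$ fixed sets in $\K^1$: the sets $A_i'$ and the singletons of the standard basis vectors. Apply Proposition \ref{prp:neg} (i) with $\Pi=\mathrm{id}$ and $\Lambda=C$, and use $d_{kc}\le Cd_H$. \qed

\subsection{Proof of Proposition \ref{prp:neg}}

Write $\eta=\eta(N,\Lambda)$, so that
\[
\eta^{-m/2}=\min\big\{\Lambda^{2d/(d-2)}L,\ (\Lambda^2L)^{m/(m-1)}\big\}\ge cL .
\]

\subsubsection{Proof of (i)}

We use the packing of \cite{Du}. Given $n\ge1$, take $24n$ disjoint spherical caps of radius $r\asymp n^{-1/m}$. On them take smooth bumps $\varphi_i$ with $\|\varphi_i\|_{C^2}\le Cr^{-2}$ and $\|\varphi_i\|_2^2\asymp r^m$. For small $c$ and $\sigma_i\in\{0,1\}$, the function $\frac12+cr^2\sum_i\sigma_i\varphi_i$ is close to $\frac12$ in $C^2$. It is therefore the support function of a smooth body in $\K^1$ with radii of curvature in $[1/4,3/4]$. Lemma \ref{lem:std} (iii) selects a family $\mathcal G$ of $2^{3n}$ such bodies with mutual distances at least $5\tau$, where $\tau=c_1n^{-2/m}$.

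Let $T=\mathcal C(\{0\},A_1,\dots,A_N)$. Every combination with $\|w\|_1\le\Lambda$ lies in $\Lambda(T-T)$. By Proposition \ref{prp:ent} (i), this set is covered by $2^{2n}$ balls of radius $C\Lambda\varepsilon(n,L)$. The same is then true of its image under $\Pi$.

Take $n=\lceil C_1\eta^{-m/2}\rceil$ with $C_1\ge1$. By \eqref{eq:eps},
\[
\Lambda\varepsilon(n,L)\le C_1^{-(d-2)/(2d)}n^{-2/m}.
\]
For large $C_1$, the balls have radius at most $\tau$, and $2^n\ge N$. Each ball is within distance $\tau$ of at most one member of $\mathcal G$. Hence $\mathrm{err}(F)\ge\tau\ge c\eta$ for all but at most $2^{2n}$ of the $2^{3n}$ members. \qed

\subsubsection{Proof of (ii)}

If $N$ is bounded, then $\eta\ge c$ and the claim is trivial. So let $N$ be large. Put $\lambda=1/(4C_0)$, with $C_0\ge1$ from $(\ast)$, and $\tau_j=C_1L^{-2/m}\lambda^j$. Let $\mathcal N_j$ be a maximal $\tau_j$-separated subset of $(\K^1,d_{kc})$. By Lemma \ref{lem:std} (i), we can fix $C_1$ so that $\mathcal N_0$ has at most $\sqrt N$ elements. Likewise $\mathcal N_j$ has at most $2^{n_j}$ elements, where now $n_j\asymp\tau_j^{-m/2}\asymp L\lambda^{-jm/2}$.

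Let $J\ge0$ be the largest index with $\tau_J\ge C_2\eta$, where $C_2\ge1$ is chosen below. If there is no such index, the pool $\mathcal N_0$ and $\Pi=\mathrm{id}$ suffice. Otherwise $n_J\le C\eta^{-m/2}\le CN^{1/5}L^2$ and $J\le CL$. So for $1\le j\le J$ we may apply $(\ast)$ with $n=n_j$ and a pool of $\lfloor\sqrt N\rfloor$ donors. After rescaling, this gives maps $\iota_j:\mathcal N_j\to L^2(\Sp^{d-1})$ with
\[
\tau_j\le\|\iota_j(A)-\iota_j(A')\|_2\le C_0\tau_j\qquad\text{for }A\ne A'.
\]
Each value of $\iota_j$ is a combination of donors with total weight at most $C\tau_j/\varepsilon(n_j,L)$. Put $\iota_0=\Psi$, and add $\mathcal N_0$ to the pool. In all there are at most $(J+1)\sqrt N\le N$ donors.

For $F\in\K^1$, choose $F_j\in\mathcal N_j$ within $\tau_j$ of $F$, and put $\iota(F)=\sum_{j=0}^J\iota_j(F_j)$. Suppose that the sequences of $F$ and $F'$ first differ at index $j$, and let $\Delta=\|\iota_j(F_j)-\iota_j(F_j')\|_2\ge\tau_j$. Since $C_0\sum_{i>j}\tau_i\le\tau_j/2$, we have $\|\iota(F)-\iota(F')\|_2\ge\Delta/2$. On the other hand, $d_{kc}(F_J,F_J')$ is at most $4\tau_{j-1}$ if $j\ge1$, and at most $\Delta+4\tau_0$ if $j=0$. In both cases it is at most $4\Delta/\lambda$.

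The map $(8/\lambda)\iota(F)\mapsto\Psi(F_J)$ is therefore well defined and nonexpansive. Extend it to $\Pi$ by Lemma \ref{lem:std} (iv). The total weight in $(8/\lambda)\iota(F)$ is at most
\[
C+C\sum_{j=1}^J\frac{\tau_j}{\varepsilon(n_j,L)}\le C\max\Big\{(\tau_J^{-m/2}/L)^{\frac{d-2}{2d}},\ L^{-\frac12}\tau_J^{-\frac{d-2}4}\Big\},
\]
by \eqref{eq:eps}, the bound $n_j\ge cL$, and summation of geometric series. As $\tau_J\ge C_2\eta$, this is at most $\Lambda$ for large $C_2$. Hence $\mathrm{err}(F)\le\tau_J<C_2\eta/\lambda$. \qed

\section{Auxiliary results}\label{app:B}

We first record four published results.

\begin{lemma}\label{lem:std}\quad
\begin{itemize}
\item[(i)] \citep{Br} For $d\ge2$ and $\tau>0$, the class $\K^1$ contains a $\tau$-net under $d_H$ with at most $\exp(C\tau^{-m/2})$ elements.
\item[(ii)] (Dudley and Sudakov; \citealp[Theorems 8.1.3 and 7.4.1]{Ve}) Let $T$ be a bounded subset of a Euclidean space, and let $W=\mathbb E\sup_{x\in T}\langle g,x\rangle$, with $g$ standard Gaussian, be its Gaussian width. With absolute constants,
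\[
c\sup_{\tau>0}\tau\sqrt{H(T,\tau)}\le W\le C\int_0^\infty\sqrt{H(T,\tau)}\,d\tau .
\]
\item[(iii)] (Varshamov and Gilbert; \citealp[Lemma 2.9]{Ts}) For $k\ge8$, the cube $\{0,1\}^k$ contains at least $2^{k/8}$ points with mutual Hamming distances at least $k/8$.
\item[(iv)] (Kirszbraun) A nonexpansive map from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space.
\end{itemize}
\end{lemma}

Now fix $f\in\F$ and put $u=f+\|\cdot\|^2/2$, so that $D_f(x,v)=u(x+v)+u(x-v)-2u(x)$. For each $x$, fix a supporting affine function $\ell_x$ of $u$ at $x$, and define
\[
M_\delta(x)=\{v\in\R^m:D_f(x,v)\le\delta\}.
\]
The function $D_f(x,\cdot)$ is even and convex, and lies between $\|v\|^2$ and $2\|v\|+\|v\|^2$. So $M_\delta(x)$ is a symmetric convex body. For $0<\delta\le1$,
\begin{equation}\label{eq:M}
\tfrac\delta3\B\subset M_\delta(x)\subset\B,\qquad\tfrac12M_\delta(x)\subset M_{\delta/2}(x),\qquad0\le u-\ell_x\le\delta\ \text{ on }x+M_\delta(x).
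\end{equation}

\begin{lemma}\label{lem:mac}
Let $0<\delta\le1$ and $a>0$.
\begin{itemize}
\item[(i)] If $y\in x+\frac18M_\delta(x)$, then $\frac14M_\delta(x)\subset M_\delta(y)\subset4M_\delta(x)$.
\item[(ii)] $\int_{2I}\omega_f(x,a)\,dx\le Ca^2$.
\item[(iii)] $\int_{2I}|M_\delta(x)|^{-2}\,dx\le C\delta^{-m}$.
\item[(iv)] $U_f(\delta,a)$ is covered by at most $Ca\delta^{-d/2}$ sets $x+\frac18M_\delta(x)$ with $x\in U_f(\delta,a)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) If $y-x$ and $v$ lie in $\frac12M_\delta(x)$, the last part of \eqref{eq:M} gives $D_f(y,v)\le2\delta$. So $y\in x+\frac12M_\delta(x)$ implies $\frac14M_\delta(x)\subset M_\delta(y)$. Under the hypothesis of (i), this gives $x\in y+\frac12M_\delta(y)$, and we may exchange the roles of $x$ and $y$.

(ii) The ball $a\B$ lies in the convex hull of the points $\pm\sqrt m\,a\mathbf e_i$, where the $\mathbf e_i$ are the standard basis vectors. Hence $\omega_f(x,a)\le\sum_iD_f(x,\sqrt m\,a\mathbf e_i)$. A convex $1$-Lipschitz function $g$ on $\R$ satisfies
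\[
\int_\R\{g(y+h)+g(y-h)-2g(y)\}\,dy=h^2\{g'(\infty)-g'(-\infty)\}\le2h^2 .
\]
Apply this along the $i$th coordinate and use Fubini's theorem.

(iii) Let $u^*$ be the Legendre transform of $u$. It is continuously differentiable and grows quadratically. Also $\|y-\nabla u^*(y)\|\le1$, because this vector is a subgradient of $f$. Put
\[
g_x(y)=u^*(y)+u(x)-\langle x,y\rangle\ge0,\qquad\Phi(x)=\delta\log\int e^{(\langle x,y\rangle-u^*(y))/\delta}\,dy .
\]
Let $Y_x$ have density proportional to $e^{-g_x/\delta}$, and let $V_x$ be its covariance matrix. Then $\nabla\Phi(x)=\mathbb EY_x$ and $\nabla^2\Phi(x)=V_x/\delta$ is positive definite, so $\nabla\Phi$ is injective. Integration by parts gives $\mathbb E\nabla u^*(Y_x)=x$, whence $\|\nabla\Phi(x)-x\|\le1$. A change of variables now gives
\begin{equation}\label{eq:det}
\int_{2I}\det V_x\,dx=\delta^m|\nabla\Phi(2I)|\le C\delta^m .
\end{equation}

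Consider the convex body $S=\{g_x\le\delta/2\}$. The density of $Y_x$ is at most $e^{1/2}/|S|$. By Markov's inequality, $Y_x$ lies with probability at least $1/2$ in an ellipsoid of volume $C\sqrt{\det V_x}$. Hence $|S|\le C\sqrt{\det V_x}$.

Let $y_0=\nabla\ell_x$, so that $g_x(y_0)=0$, and let $v\in\frac\delta2(S-S)^\circ$, where $\circ$ denotes the polar. For $y\in S$ we have $\langle v,y-y_0\rangle\le\delta/2$. For $y\notin S$, convexity puts $y_0+\delta(y-y_0)/(2g_x(y))$ in $S$, so $\langle v,y-y_0\rangle\le g_x(y)$. Therefore
\[
(u-\ell_x)(x+v)=\sup_y\{\langle v,y-y_0\rangle-g_x(y)\}\le\delta/2 .
\]
The same holds for $-v$, so $\frac\delta2(S-S)^\circ\subset M_\delta(x)$. By John's theorem, $S$ lies in an ellipsoid of volume at most $C|S|$, and so $|(S-S)^\circ|\ge c/|S|$. It follows that $|M_\delta(x)|^{-2}\le C\delta^{-2m}\det V_x$. Now apply \eqref{eq:det}.

(iv) Let $\kappa=1/136$. Choose a maximal family of points $x_i\in U_f(\delta,a)$ for which the sets $E_i=x_i+\kappa M_\delta(x_i)$ are disjoint. By \eqref{eq:M}, the family is finite and $E_i\subset2I$. For any $x\in U_f(\delta,a)$, the set $x+\kappa M_\delta(x)$ meets some $E_i$. Two applications of (i) give $M_\delta(x)\subset16M_\delta(x_i)$. Thus $x\in x_i+17\kappa M_\delta(x_i)=x_i+\frac18M_\delta(x_i)$.

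It remains to count the points. For $z\in E_i$ we have $M_\delta(z)\subset4M_\delta(x_i)$, so $\int_{E_i}|M_\delta(z)|^{-1}dz\ge c$. Since $M_\delta(x_i)$ does not contain $a\B$, the same inclusion gives $\omega_f(z,4a)>\delta$. By (ii), the union $E$ of the $E_i$ has $|E|\le Ca^2/\delta$. By the Cauchy--Schwarz inequality and (iii), the number of points is at most
\[
C\int_E|M_\delta(z)|^{-1}\,dz\le C(a^2/\delta)^{1/2}\delta^{-m/2}=Ca\delta^{-d/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:code}
Let $d\ge3$, $a>0$, and $\delta=2^{-J}$ for an integer $J\ge0$. Then $\F$ can be divided into at most $\exp(Ca\delta^{-d/2})$ classes such that any $f,g$ in the same class satisfy $|f-g|\le2\delta$ on $U_f(\delta,a)\cup U_g(\delta,a)$.
\end{lemma}

\begin{proof}
\textbf{(Step 1)} We set up a space of patches. Let $\mathcal Z$ be the class of centrally symmetric convex bodies in $\R^{m+1}$, with nonempty interior and arbitrary center. Let $Z^\lambda$ be the dilate of $Z$ by the factor $\lambda$ about its center, and put
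\[
\varrho(Z,\tilde Z)=\min\{\log\lambda:\lambda\ge1,\ Z\subset\tilde Z^\lambda,\ \tilde Z\subset Z^\lambda\}.
\]
For $\lambda\ge1$, the set $Z^\lambda=\frac{1+\lambda}2Z\oplus\frac{1-\lambda}2Z$ is increasing in $Z$. Hence $\varrho$ is a metric, and it is invariant under invertible affine maps.

We claim that
\begin{equation}\label{eq:core}
\varrho(Z,\tilde Z)\le\log(3/2)\quad\Longrightarrow\quad Z^{1/8}\subset\tilde Z .
\end{equation}
Let $z,\tilde z$ be the centers, and $h,\tilde h$ the support functions of $Z-z$ and $\tilde Z-\tilde z$. The hypothesis gives $|\langle z-\tilde z,\cdot\rangle|+h\le\frac32\tilde h$ and $h\ge\frac23\tilde h$. So $|\langle z-\tilde z,\cdot\rangle|+h/8\le(\frac32-\frac7{12})\tilde h\le\tilde h$, which is \eqref{eq:core}.

Bodies at bounded $\varrho$-distance from $\B$ are uniformly bounded and have inradii bounded below. By the Blaschke selection theorem, they form a totally bounded set for $\varrho$. By John's theorem, every member of $\mathcal Z$ has an affine image within $\log\sqrt d$ of $\B$. Consequently, the size of an $\alpha$-separated subset of any $\varrho$-ball is bounded in terms of $d$, $\alpha$ and the radius only. Fix $\alpha=\frac12\log(3/2)$ and a maximal $\alpha$-separated set $\mathcal Z_0\subset\mathcal Z$ containing $\B$. \emph{Round} each $Z\in\mathcal Z$ to a member of $\mathcal Z_0$ within distance $\alpha$.

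\medskip\noindent\textbf{(Step 2)} We attach a tree of patches to $f\in\F$. For $0\le k\le J$, let $U_k=U_f(2^{-k},2^{J-k}a)$. Since $D_f(x,2v)\ge2D_f(x,v)$, we have $U_{k+1}\subset U_k$. Let $X_k\subset U_k$ be the set of centers given by Lemma \ref{lem:mac} (iv). Because $d>2$,
\[
\sum_{k=0}^J\#X_k\le C\sum_{k=0}^J2^{J-k}a\,2^{kd/2}\le C_1a\delta^{-d/2}.
\]
For $x\in X_k$, define the patch
\[
Z_k(x)=\{(z,t):z\in x+M_{2^{-k}}(x),\ |t-\ell_x(z)|\le2^{-k}\}\in\mathcal Z .
\]
Patches of level $0$ are at bounded distance from $\B$. This follows from \eqref{eq:M}, since the coefficients of $\ell_x$ are bounded for $x\in I$.

Let $x\in X_{k+1}$. There is $y\in X_k$ with $x\in y+\frac18M$, where $M=M_{2^{-k}}(y)$. By Lemma \ref{lem:mac} (i) and \eqref{eq:M},
\[
\tfrac18M\subset M_{2^{-k-1}}(x)\subset4M .
\]
On $x+\frac18M$, both $u-\ell_x$ and $u-\ell_y$ lie in $[0,2^{-k}]$. As $\ell_x-\ell_y$ is affine and $M$ is symmetric, it follows that $|\ell_x-\ell_y|\le8\lambda2^{-k}$ on $x+\lambda M$ for all $\lambda\ge1/8$. Taking $\lambda=4$ and $\lambda=9/8$ gives
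\[
Z_{k+1}(x)\subset Z_k(y)^{33},\qquad Z_k(y)\subset Z_{k+1}(x)^{20}.
\]
So there is a constant $C_2$ such that each patch is within $C_2$ of a patch of the previous level, or of $\B$ if its level is $0$.

\medskip\noindent\textbf{(Step 3)} We count the rounded trees. Join two members of $\mathcal Z_0$ if their distance is at most $C_2+2\alpha$. This graph does not depend on $f$, and by Step 1 its degrees are at most a constant $C_3$. The rounded patches of $f$, together with $\B$, form a connected set with at most $K=\lfloor C_1a\delta^{-d/2}\rfloor$ vertices besides $\B$. Such a set is the range of a walk from $\B$ with at most $2K$ steps, so there are at most $(C_3+1)^{2K}$ possibilities.

Classify $f$ by its set of rounded patches of level $J$. This is a subset of the connected set, and it is empty if $K=0$. Hence there are at most $e^{CK}$ classes.

Finally, let $f$ and $g$ be in the same class, and let $z\in U_f(\delta,a)$. Then $z\in x+\frac18M_\delta(x)$ for some $x\in X_J$, so $(z,\ell_x(z))\in Z_J(x)^{1/8}$. Some level $J$ patch of $g$, with affine function $\tilde\ell$, has the same rounding as $Z_J(x)$. By \eqref{eq:core}, that patch contains $(z,\ell_x(z))$. Thus $|\ell_x(z)-\tilde\ell(z)|\le\delta$. By \eqref{eq:M}, both $f(z)+\|z\|^2/2-\ell_x(z)$ and $g(z)+\|z\|^2/2-\tilde\ell(z)$ lie in $[0,\delta]$. Therefore $|f(z)-g(z)|\le2\delta$. The case $z\in U_g(\delta,a)$ is symmetric.
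\end{proof}

\end{document}
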